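# THE COST OF THE MANGASARIAN–FROMOVITZ KINK QUALIFICATION IN PIECEWISE SMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walther and Griewank [*SIAM J. Optim.*, 29 (2019), pp. 1473–1501] proved that subdifferential regularity of a function in abs-normal form is equivalent to first-order convexity under the Mangasarian–Fromovitz kink qualification (MFKQ). This hypothesis concerns the evaluation program, so one may hope to obtain it by rewriting the program without changing the function. We establish three limits to this approach, all for convex, positively homogeneous, piecewise linear functions of three variables at the origin. First, a norm given by four absolute values has no representation satisfying MFKQ. Second, there are functions given by $\mathcal O(m)$ absolute values that have MFKQ representations, the smallest of which has $2^{\Theta(m)}$ switching variables. Third, deciding whether an MFKQ representation exists is NEXP-hard, so this problem belongs neither to NP nor to co-NP. The lower bounds allow arbitrary continuously differentiable elementals and arbitrarily deep nesting.

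**Key words.** abs-normal form, Mangasarian–Fromovitz kink qualification, first-order convexity, exponential lower bound, NEXP-hardness

**AMS subject classifications.** 49J52, 90C56, 68Q17

## 1. Introduction and motivation.

A program built from smooth operations and absolute values can be brought into abs-normal form. Algorithmic differentiation then supplies a piecewise linear model of the function at any point [4]. Kink qualifications are the hypotheses under which properties of this model carry over to the function. Walther and Griewank [13, Thm. 3.11] showed that subdifferential regularity (REG) implies local convexity of the model, called first-order convexity (FOC). They proved the converse under the qualification MFKQ introduced in [5].

REG and FOC belong to the function, whereas MFKQ belongs to the program. In [13, Lem. 2.13] one convex function is examined in two representations, and only the second satisfies the stronger linear independence kink qualification (LIKQ). This suggests a way to extend the theorem: first rewrite the program so that MFKQ holds. We ask whether this is always possible, how long the new program must be, and how hard it is to recognize the functions for which it can be done.

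Since MFKQ is needed only to pass from FOC to REG, the case of interest is that of a convex model. For convex, positively homogeneous, piecewise linear functions on $\mathbb R^3$, considered at the origin, we prove the following.

- An MFKQ representation need not exist (Example 3.2).
- When it exists, it may need $2^m$ nested absolute values for a function that can be written with $\mathcal O(m)$ of them (Theorem 5.3).
- Deciding its existence is NEXP-hard (Theorem 5.5).

These functions are of course regular. However, the obstructions apply to every function that has one of them as its directional derivative. They therefore limit the extent to which exact reformulation can enlarge the scope of a theorem that assumes MFKQ. The third result also contrasts with checking MFKQ for one given representation, which is in co-NP and was conjectured in [13] to be co-NP-complete.

Earlier work addresses different questions. LIKQ is generic [1], but the perturbations that produce it may change the function. The hardness results in [12] concern stationarity tests. Exponential lower bounds for ReLU networks such as [10, 11] restrict the depth, which we do not.

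The closest line of work reads the order of the neurons of a generic network from the bends in its kink surfaces [8, 9]. In this way Grillo and Montúfar [7] obtain open sets of networks whose functions have no shallower generic representation. We borrow the idea that visible kinks force an order of evaluation. Their criterion is not available here, because MFKQ allows three switching variables to vanish in codimension two and allows one kink surface to cross itself. We extract the order from concurrent straight kinks instead, and the resulting bound is exponential in the size of the given program.

Section 2 restates MFKQ in terms of sign patterns. Section 3 shows that an MFKQ representation ranks the lines of an arrangement, and section 4 proves a converse. Section 5 derives the size and complexity bounds, and section 6 lists open questions.

## 2. Kink qualifications and sign patterns.

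**The abs-normal form.** An abs-normal form consists of equations $z=F(x,|z|)$ and $\varphi(x)=f(x,|z|)$, where $F$ and $f$ are $C^1$ and $F_i$ depends only on $x,|z_1|,\dots,|z_{i-1}|$. We reserve the word *form* for the homogeneous linear case

$$z=Zx+L|z|,\qquad \varphi(x)=a^\top x+b^\top|z|,\tag{1}$$

with $x\in\mathbb R^n$ and $L\in\mathbb R^{s\times s}$ strictly lower triangular. Its *size* is the number $s$ of switching variables. Its *depth* is the largest number of nodes on a directed path in the graph with an arc $j\to i$ whenever $L_{ij}\neq0$. The points with a given value of $\operatorname{sgn}z(x)\in\{-1,0,1\}^s$ make up a *cell*. This is a relatively open convex cone on which all $z_i$ and $|z_i|$ are linear.

DEFINITION 2.1 (MFKQ [13, Def. 2.12]). *For $\sigma\in\{-1,1\}^s$ let $\Sigma=\operatorname{diag}(\sigma)$ and $J_\sigma=(\Sigma-L)^{-1}Z$. We call* (1) *an MFKQ form if, for each $\sigma$, either $J_\sigma w>0$ is solvable or $J_\sigma w\ge0$ implies $w=0$.*

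It suffices to study forms. Indeed, differentiate a general abs-normal form directionally at $\mathring x$ and eliminate the switching variables that do not vanish there. The result is a form for $\varphi'(\mathring x;\cdot)$ with the reduced matrices $\check Z,\check L$ of [13, Lem. 2.10]. Neither size nor depth has increased, and MFKQ at $\mathring x$ means precisely that this is an MFKQ form. Thus a lower bound for the MFKQ forms of $\Phi$ applies to every abs-normal form satisfying MFKQ at a point where $\varphi'(\mathring x;\cdot)=\Phi$. This includes $\varphi=\Phi$ at the origin.

**Full families.** The next notion makes MFKQ a local condition on the nonzero directions.

DEFINITION 2.2. *A finite indexed family of continuous functions is full at $v$ if every assignment of strict signs to its members vanishing at $v$ is attained at points arbitrarily close to $v$.*

Subfamilies of full families are full.

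LEMMA 2.3 (properties of full families).

(a) *A form satisfies MFKQ if and only if its switching variables are full at every $v\ne0$.*

(b) *If the switching variables of a form are full at $v$, they are full at all points near $v$.*

(c) *Let $C$ be a relatively open convex cone at all points of which the same members of a family $\mathcal F$ vanish. Let $y$ be continuous, and linear but not identically zero on $C$. If $\mathcal F$ is full at all points of $C$ near $v\in C$, then $\mathcal F\cup\{y\}$ is full at $v$.*

(d) *For a finite family of piecewise linear functions there is $\gamma>0$ with the following property. Whenever a subfamily is full at a point $v$, each required sign pattern is attained at $v+\tau w$, with absolute values at least $\gamma\tau$, for some $\|w\|_1=1$ and all small $\tau>0$.*

*Proof.* By (1), $J_\sigma x\ge0$ is equivalent to $\Sigma z(x)\ge0$, and then $J_\sigma x=|z(x)|$. If $J_\sigma v\ge0$ and $J_\sigma w>0$, then $\operatorname{sgn}z(v+\tau w)=\sigma$ for $\tau>0$. Hence $z$ is full at $v$ exactly when $J_\sigma w>0$ is solvable for all $\sigma$ with $J_\sigma v\ge0$. This gives (a). It also gives (b), since the finitely many cones $\{J_\sigma x\ge0\}$ are closed.

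For (c) we may assume $y(v)=0$. Then $y$ takes either sign at points of $C$ arbitrarily close to $v$. Near such a point $y$ keeps its sign, while $\mathcal F$ attains all required patterns.

For (d), small increments of piecewise linear functions equal their directional derivatives. Only finitely many tuples of directional derivative functions occur as $v$ varies, so finitely many directions $w$ suffice. ∎

*Example* 2.4 (lemon squeezer). Let $p,q$ be independent linear functions on $\mathbb R^3$. The following function is an instance of [13, Ex. 2.9] in the coordinates $p,q$:

$$|p|+|q|+|p+q|+|p-q|=2|p|+2|q|+\big||p|-|q|\big|.$$

The left side violates MFKQ on the axis $p=q=0$. The right side satisfies it, since $p$, $q$, and $|p|-|q|$ attain all eight sign patterns. Exchanging the roles of $\{p,q\}$ and $\{p+q,p-q\}$ gives a second MFKQ form. We shall see that one of these two orders is unavoidable.

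## 3. Necessary conditions.

**Concurrent kinks.** We first determine how an MFKQ form can produce a few kinks through a common axis.

LEMMA 3.1 (local structure). *Let an MFKQ form represent $\varphi:\mathbb R^3\to\mathbb R$. Suppose that $\varphi-\sum_{j=1}^k|\ell_j|$ is linear near $v\neq0$, where the $\ell_j$ are nonzero, pairwise independent linear functions vanishing at $v$. Assume that $1\le k\le3$, or that $k=4$ and the functions are $p,q,p+q,p-q$. Then the following hold.*

(a) *For each $j$ there is an index $\rho_j$ such that $z_{\rho_j}$, and no other switching variable, vanishes at the points of $\{\ell_j=0\}\setminus\mathbb Rv$ near $v$.*

(b) *If $k=3$, the $\ell_j$ can be numbered so that $\rho_1=\rho_2>\rho_3$ and $\ell_3$ is proportional to $\ell_1+\ell_2$ or $\ell_1-\ell_2$.*

(c) *If $k=4$, one of the pairs $\{p,q\}$ and $\{p+q,p-q\}$ has a common index. The other two indices are smaller and differ from each other.*

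*Proof.* Near $v$, replace $|z_i|$ by $\pm z_i$ whenever $z_i(v)\neq0$, and eliminate these variables. The remaining ones, in their original order, are the switching variables $\zeta_1,\dots,\zeta_t$ of a form whose matrix $Z$ annihilates $v$. We regard them as functions on the plane $\mathbb R^3/\mathbb Rv$. By homogeneity,

$$g:=\sum_j|\ell_j|=\text{linear}+\sum_i\beta_i|\zeta_i|$$

on this whole plane. By Lemma 2.3(a), all $2^t$ strict sign patterns occur.

The zero set of $\zeta_1$ consists of two opposite rays. Suppose that $i\geq2$ and that the rays of $\zeta_1,\dots,\zeta_{i-1}$ cut the plane into $2^{i-1}$ convex sectors, one for each sign pattern. On each closed sector $\zeta_i$ is linear and takes both signs. It therefore vanishes on exactly one ray of that sector, and this ray is interior. By induction, no two variables share a ray. Each of the $2k$ kink rays of $g$ thus has a unique *owner* among the $\zeta_i$. Assertion (a) says that opposite kink rays have the same owner.

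Discard final variables with zero coefficients, so that $\beta_t\ne0$. If $t=1$, then $k=1$ and we are done. Otherwise call the $2^{t-1}$ rays of $\zeta_t$ *upper* and the other $2^{t-1}$ rays *lower*. The two kinds alternate. Between consecutive lower rays, $g-\beta_t|\zeta_t|$ is linear. Hence the upper ray in that sector is a kink of $g$, lying on some $\{\ell_j=0\}$. Comparing gradient jumps gives $|\beta_t\zeta_t|=|\ell_j|$ on the sector. By continuity,

$$|\ell_j|=|\ell_{j'}|\quad\text{on a lower ray whose neighbors lie on }\{\ell_j=0\}\text{ and }\{\ell_{j'}=0\}.\tag{2}$$

Counting rays gives $2^{t-1}\le2k\le2^t$. For $t=3$ the owners of the eight rays, in cyclic order, are

$$1,3,2,3,1,3,2,3.\tag{3}$$

*Cases $k=1,2$.* Either all kink rays are upper, or $k=t=2$. In the latter case $\zeta_1$ owns one kink line and $\zeta_2$ the other.

*Case $k=3$.* Here $t=3$, and exactly two lower rays are kinks. The kink set is centrally symmetric, so it contains both rays of $\zeta_1$ or neither. The two lower kinks therefore have the same owner. By (3), two upper rays lie between them on either side. They are thus opposite among the six kink rays, say on $\{\ell_3=0\}$. Now (2) gives (b).

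*Case $k=4$.* If $t=3$, all eight rays are kinks, and (3) gives (a) and (c). Suppose that $t=4$, so that all kinks are upper. By (2), the lower rays are those of the four lines

$$p-2q=0,\qquad 2p-q=0,\qquad 2p+q=0,\qquad p+2q=0,$$

listed in cyclic order. Between consecutive upper rays, $h=\beta_4\zeta_4$ equals $\pm\min(|\ell_j|,|\ell_{j'}|)$. Near each lower ray it is therefore a linear function plus $\pm\frac12|\lambda|$, where $\lambda$ is the corresponding left side above.

On the other hand, $h$ is a linear function plus a combination of $|\zeta_1|,|\zeta_2|,|\zeta_3|$. The coefficient of $|\zeta_3|$ is nonzero, because its rays are kinks of $h$. So the argument for (2) applies to $h$. The rays of $\zeta_3$ alternate with the others, and by the symmetry $q\mapsto-q$ we may take them to be those of $p-2q$ and $2p+q$. We obtain $|p-2q|=|2p+q|$ on $q=2p$, that is, $3|p|=4|p|$. This is a contradiction. ∎

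*Example* 3.2 (no MFKQ form). The norm

$$|x_1|+|x_2|+|2x_1+3x_2|+|x_3|$$

has no MFKQ form. None of $x_1$, $x_2$, $2x_1+3x_2$ is proportional to the sum or difference of the other two, so Lemma 3.1(b) fails at $v=(0,0,1)$.

**Rankings of arrangements.** From now on a *line* is a linear function on $\mathbb R^3$ with integer coefficients and a nonzero coefficient of $x_1$. We picture it by its zero set in the plane $x_3=1$, but its scaling is part of the data. A *vertex* is a point of that plane on at least two lines. It is *singular* if it lies on at least three.

DEFINITION 3.3. *An arrangement $\mathcal A$ is a finite set of at least two lines with distinct zero sets, such that the lines through each singular vertex are of one of the three kinds below. A ranking is a map $\rho:\mathcal A\to\mathbb R$ satisfying the stated condition at every singular vertex.*

| Kind | Lines | Condition |
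|---|---|---|
| E | $p,\ q,\ 2(p+q)$ | $\rho(p)=\rho(q)>\rho(2(p+q))$. |
| T | $p,\ q,\ p+q$ | The largest of the three ranks occurs exactly twice. |
| Q | $p,\ q,\ p+q,\ p-q$ | One of $\{p,q\}$, $\{p+q,p-q\}$ has a common rank. The other two ranks are smaller and distinct. |

Parallel lines meet where $x_3=0$, and we hide these intersections under a steep function. Let $H$ be the sum of the absolute values of all coefficients of all lines. Choose $M>H^2$ and $Y\ge1$ such that all vertices lie in the strip $|x_2|<Y$. Define

$$g=\sum_{\ell\in\mathcal A}|\ell|,\qquad \psi=M(|x_2|-Yx_3),\qquad \Phi_{\mathcal A}=\max(g,\psi).\tag{4}$$

The function $\Phi_{\mathcal A}$ is convex, piecewise linear, and positively homogeneous.

PROPOSITION 3.4. *Every MFKQ form of $\Phi_{\mathcal A}$ yields a ranking, in which $\rho(\ell)$ is the index of the unique switching variable vanishing along $\ell$ inside the strip.*

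*Proof.* On the cone over the strip, $\psi<0$ and hence $\Phi_{\mathcal A}=g$. Each line meets the strip in an open segment containing all its vertices. Lemma 3.1 applies at every point of this segment. The index in part (a) is locally constant along the segment and therefore constant.

Parts (b) and (c) give the conditions T and Q. At a vertex of kind E, neither $p$ nor $q$ is proportional to the sum or difference of the other two lines. Thus $2(p+q)$ has the smaller index. ∎

## 4. Sufficient conditions.

**Hidden kinks.** MFKQ also constrains kinks of intermediate quantities that have no effect on the output. We show that such kinks can always be moved into general position.

A *program* is a sequence of steps $u_1,\dots,u_K$ with output $u_K$, in which every step but the last is used later. Each step is a linear function of $x\in\mathbb R^n$, a linear combination of earlier steps, or a maximum $u_i=\max(u_j,u_k)$ of two earlier steps. A maximum has the switching variable $z_i=u_j-u_k$, and it is a *tie* at $v$ if $z_i(v)=0$.

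Step $j$ *feeds* step $i$ at $v$ if it occurs in the linear combination $u_i$, or is an argument attaining the maximum $u_i$ at $v$. A step is *relevant* at $v$ if it is the output or feeds a relevant step there. The set $R_i$ on which step $i$ is relevant is a finite union of closed polyhedral cones.

LEMMA 4.1 (removal of hidden degeneracy). *Suppose that at every $v\ne0$ the switching variables of the relevant ties are full. Then $u_K$ has an MFKQ form. If each $R_i$ is a union of cones described by at most $Q\geq1$ linear inequalities in total, the form can be chosen of size $\mathcal O(KQ+n)$.*

*Proof.* By homogeneity it suffices to consider points of $S=\{\|x\|_1=1\}$.

*Step* 1: *neighborhoods.* For each cone in $R_i$ take the maximum of zero and its constraint violations, and let $d_i$ be the minimum over the cones. Then $d_i\ge0$ has zero set $R_i$ and a form of size $\mathcal O(Q)$.

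The steps relevant at $v\in S$ can be evaluated near $v$ without the others. So the switching variables of the relevant ties agree near $v$ with those of a form, and they remain full near $v$ by Lemma 2.3(b). The other relevant $z_i$ do not vanish near $v$. It follows that, for some $\delta>0$,

$$\{z_i: d_i(w)<\delta\}\ \text{ is full at }w\quad\text{for all }w\in S.\tag{5}$$

Otherwise, counterexamples for $\delta\to0$ would have a convergent subsequence with a common index set. All its steps would be relevant at the limit, which contradicts the preceding observation.

Choose $\delta_1,\dots,\delta_K\in(0,\delta/3)$ in this order such that, for $w\in S$,

$$j\text{ feeds }i\text{ at }w\ \text{ and }\ d_i(w)\le3\delta_i\quad\Longrightarrow\quad d_j(w)<\delta_j.\tag{6}$$

This is possible because $d_i$ is positive on the compact subset of $S$ where $j$ feeds $i$ and $d_j\ge\delta_j$.

*Step* 2: *cutoff functions.* Take a form of size $\mathcal O(KQ+n)$ whose switching variables $y_1,y_2,\dots$ include $c_i=d_i-2\delta_i\|x\|_1$ for all $i$. Add a small linear function to each $y_h$ in turn, so that it does not vanish identically on any nonzero cell of $(z,y_1,\dots,y_{h-1})$. Only finitely many proper affine subspaces must be avoided. We keep the names, and we make the changes so small that each $c_i$ moves by less than $\delta_i$ on $S$.

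Call step $i$ *protected* at $v$ if $c_i(v)\le0$. For every $v\in S$ we have the following.

(i) The output is protected. If $i$ is protected and $j$ feeds $i$ at $v$, then $c_j(v)<0$.

(ii) The $y_h$, together with the $z_i$ of the steps protected at $v$, are full at $v$.

Property (i) follows from $d_K=0$ and (6). For (ii), these $z_i$ are full throughout a neighborhood of $v$ by (5). Lemma 2.3(c) lets us add the $y_h$ one at a time on that neighborhood.

*Step* 3: *perturbation.* Replace each maximum by

$$\tilde u_i=\max\big(\tilde u_j+\theta_i\max(c_i,0),\ \tilde u_k\big),$$

and let $\tilde z_i$ be the difference of its two arguments. All other instructions are unchanged. For a small $\theta>0$, choose the $\theta_i\in(0,\theta)$ successively so that $\tilde z_i$ does not vanish identically on any cell of $(z,y,(\tilde z_h)_{h<i})$ on which $c_i>0$. This excludes finitely many values each time.

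We have $\tilde u_i-u_i=\mathcal O(\theta)$ uniformly on $S$. By (i) and compactness there is $\eta>0$ such that an unprotected argument of a protected maximum lies at least $\eta$ below that maximum on $S$.

We claim that, for small $\theta$ and a constant $\Gamma$ independent of $\theta$ and $v\in S$,

$$|\tilde u_i(x)-u_i(x)|\le \Gamma\theta\|x-v\|_1\quad\text{near }v,\text{ if }i\text{ is protected at }v.\tag{7}$$

Use induction on $i$. If all arguments are protected, (7) follows from Lipschitz continuity and $\max(c_i(v),0)=0$. By (i) this covers all linear combinations. Otherwise $i$ is a maximum with one protected and one unprotected argument. Because of the gap $\eta$, both programs select the protected argument near $v$, and (7) follows again.

In particular $\tilde u_K=u_K$. The same two cases show that a protected maximum has $\tilde z_i(v)=0$ exactly when $z_i(v)=0$, and that $\tilde z_i-z_i$ then satisfies an estimate of the form (7). The family $(y,z)$ does not depend on $\theta$. So for small $\theta$, Lemma 2.3(d) shows that (ii) remains true with $\tilde z_i$ in place of $z_i$.

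*Step* 4: *fullness.* Let $\mathcal F_i(v)$ consist of all the $y_h$ and of those $\tilde z_j$ for which $j<i$ or $j$ is protected at $v$. We have shown that $\mathcal F_1(v)$ is full at $v$ for all $v\ne0$.

To pass from $i$ to $i+1$, we need only consider a maximum $i$ with $c_i(v)>0$. Let $C$ be the cell of $(z,y,(\tilde z_h)_{h<i})$ containing $v$. The family $\mathcal F_i(w)$ and the set of its vanishing members are the same for all $w\in C$. Moreover, $\tilde z_i$ is linear and not identically zero on $C$. Lemma 2.3(c) completes the induction.

Hence $(y,\tilde z)$ is full at every $v\neq0$. These are the switching variables of a form for $u_K$, which satisfies MFKQ by Lemma 2.3(a). ∎

Three is therefore the smallest dimension for a convex example like Example 3.2.

COROLLARY 4.2. *For $n\le2$, every convex, positively homogeneous, piecewise linear function on $\mathbb R^n$ has an MFKQ form.*

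*Proof.* Write it as an iterated maximum over the vertices of its subdifferential at zero. At $v\ne0$ at most two vertices attain the maximum. So there is at most one relevant tie, and its switching variable is a nonzero linear function near $v$. ∎

**From rankings to forms.** The converse of Proposition 3.4 needs some room around the singular vertices.

DEFINITION 4.3. *An arrangement is guarded if each singular vertex $v$ is interior to a closed parallelogram $G_v$ bounded by four of its lines, called the guards of $v$, such that the following hold. Guards pass through no singular vertex, no line guards two vertices, and $G_v$ meets only its guards and the lines through $v$.*

PROPOSITION 4.4. *If a guarded arrangement $\mathcal A$ has a ranking, then $\Phi_{\mathcal A}$ has an MFKQ form of size polynomial in $|\mathcal A|$.*

*Proof.* The ranks of guards are unconstrained. We give the guards of $v$ the largest rank occurring at $v$. Let $\mathcal A_r$ be the set of lines of rank $r$, and let $g_r=\sum_{\ell\in\mathcal A_r}|\ell|$. Our program computes the $g_r$ in increasing order of $r$, and then $g$, $\psi$, and $\max(g,\psi)$.

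*The program for $g_r$.* The lines in $\mathcal A_r$ cut $\mathbb R^3$ into closed full-dimensional chambers. A chamber with sign vector $\epsilon$ gives a *leaf* $\sum_{\ell\in\mathcal A_r}\epsilon_\ell\ell$. This linear function is at most $g_r$, with equality exactly on its chamber. Call the leaf even or odd according to the number of minus signs in $\epsilon$.

Let $v$ be a singular vertex whose largest rank is $r$, attained by $\ell$ and $\ell'$. The four chambers at $v$ have leaves $\lambda\pm(\ell+\ell')$ of one parity and $\lambda\pm(\ell-\ell')$ of the other, for some linear $\lambda$. These chambers lie in the cone over $G_v$, because the guards belong to $\mathcal A_r$. In particular they contain no other singular vertex.

By Definition 3.3, each further line $\ell''$ through $v$ is proportional to $\ell+\ell'$ or $\ell-\ell'$. It is also the only line of its rank $r'<r$ through $v$. The corresponding two leaves have maximum $\lambda+\kappa|\ell''|$ with $\kappa>0$. On a neighborhood of $G_v$ we have $g_{r'}=|\ell''|+\lambda'$ with $\lambda'$ linear. Let $\mu_1,\dots,\mu_4\le0$ describe the cone over a slightly larger parallelogram inside that neighborhood. Replace the two leaves by the single leaf

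$$e=\lambda+\kappa(g_{r'}-\lambda')-\Gamma\sum_{k=1}^4\max(\mu_k,0),$$

which has their parity and reuses the computed value $g_{r'}$.

By compactness of the unit sphere, $e\le\lambda+\kappa|\ell''|$ everywhere when $\Gamma$ is large. Equality holds on the cone over the larger parallelogram. Thus $e$ attains $g_r$ exactly where one of the replaced leaves did. Near any such nonzero point, $e=\lambda+\kappa|\ell''|$ and all $\mu_k$ are negative.

After all replacements, compute the maximum of the even leaves and the maximum of the odd leaves by binary maxima. The maximum of these two results, called the *root*, is $g_r$.

*The relevant ties.* If a line vanishes at $x\neq0$, then $|x_1|\le H\max(|x_2|,|x_3|)$, so $g(x)\le H^2(|x_2|+|x_3|)$. Consequently

$$\psi(x)>g(x)\quad\text{if }x\ne0,\ x_3\le0,\text{ and some line vanishes at }x.\tag{8}$$

Consider $x\neq0$ with $g(x)\ge\psi(x)$. By (8) and Definition 3.3, at most two lines of any rank $r$ vanish at $x$. The steps $\max(\mu_k,0)$ are never relevant ties. Any other maximum in the program for $g_r$ is a relevant tie exactly when both arguments attain $g_r(x)$. There are three cases.

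- If no line of rank $r$ vanishes, there is no such tie.
- If one line $\ell$ vanishes, only the root is such a tie. Its switching variable is $\pm2\ell$ near $x$.
- If two lines $\ell,\ell'$ vanish, the root has switching variable $\pm(|\ell+\ell'|-|\ell-\ell'|)$ near $x$. There is also one tie for each of $\ell+\ell'$ and $\ell-\ell'$, unless its two leaves were merged. They were merged exactly when a proportional line of smaller rank passes through $x$. That line supplies the missing switching variable by the second case.

Taking all ranks together, the relevant ties of $g$ give, up to nonzero factors, one of the families

$$\emptyset,\qquad\{p\},\qquad\{p,q\},\qquad\{p,\ q,\ |p|-|q|\},$$

with $p,q$ independent and linear. Each is full. This settles the points where $g>\psi$. Where $g<\psi$, only the maximum $|x_2|=\max(x_2,-x_2)$ can be a relevant tie.

Let $g(x)=\psi(x)$. If no line vanishes at $x$, the family is $\{g-\psi\}$ or $\{2x_2,g-\psi\}$. It is full because $MY>H$ makes $g-\psi$ strictly increasing in $x_3$. If a line $\ell$ vanishes, then $x_3>0$ by (8), and $|x_2|>Yx_3$. So $x$ lies in the relatively open cone over a half-line of $\ell$ outside the strip. This cone contains no vertex, and $g-\psi$ is linear on it. By (8), $g-\psi$ is negative on its boundary ray with $x_3=0$. Thus $\{\ell,g-\psi\}$ is full by Lemma 2.3(c).

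Lemma 4.1 now applies. The program has $\mathcal O(|\mathcal A|^2)$ steps. The relevance of each step is determined by the signs of the lines, of $x_2$, and of $g-\psi$. These signs define $\mathcal O(|\mathcal A|^2)$ cells, whose closures are each given by $\mathcal O(|\mathcal A|)$ inequalities. This yields the size bound. ∎

## 5. Size and complexity analysis.

**Short forms for large arrangements.** For real numbers write

$$\alpha=\beta\sqcup\gamma\quad\Longleftrightarrow\quad\beta\neq\gamma\ \text{ and }\ \alpha=\max(\beta,\gamma).$$

This combines condition T with a disequality. Constraints of this kind belong to the temporal constraint languages classified by Bodirsky and Kára [2]. We need them in a periodic version.

DEFINITION 5.1. *A max system of length $N\ge2$ has real variables $\alpha_0,\dots,\alpha_{N-1}$ for each $\alpha$ in a finite set of types, and finitely many rules. A rule is a sequence of constraints*

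$$\alpha_{a(i)}=\beta_{b(i)}\sqcup\gamma_{c(i)},\qquad0\le i<N',$$

*where $N'\le N$, the types $\alpha,\beta,\gamma$ are distinct, and each index map is a constant or a shift of $i$, with values in $\{0,\dots,N-1\}$.*

PROPOSITION 5.2. *Fix the numbers of types and rules. For every max system of length $N$ there is a guarded arrangement $\mathcal A$ of $\mathcal O(N)$ lines with the following properties.*

(a) *It contains one line for each variable. The restrictions of its rankings to these lines are exactly the solutions of the system.*

(b) *For suitable $M$ and $Y$, the function $\Phi_{\mathcal A}$ has a form of size $\mathcal O(\log N)$ with rational entries of $\mathcal O(\log N)$ bits. This form can be computed in time polynomial in $\log N$.*

*Proof. Step* 1: *the lines.* Introduce four private types $p,q,p',q'$ for each rule. For every type $\alpha$, private or not, define

$$\alpha_i(x)=A_\alpha x_1+B_\alpha x_2+(C_\alpha+iD_\alpha)x_3,$$

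with integers $A_\alpha,B_\alpha,C_\alpha,D_\alpha$ to be chosen. Include these lines for all variables. For the $i$th constraint $\alpha=\beta\sqcup\gamma$ of a rule, use its private lines of index $i$. Suppressing indices, include the two *blocks*

$$p,\ q,\ p+q\qquad\text{and}\qquad p',\ q',\ p'+q',\ p'-q',$$

and the five *links*

$$2(\beta+p),\quad2(\gamma+q),\quad2(\alpha+p+q),\quad2(\beta+p'),\quad2(\gamma+p'+q').$$

The blocks give vertices of kinds T and Q. Each link gives a vertex of kind E with its variable line and its block line. Step 2 ensures that there are no other singular vertices.

In a ranking, the links force

$$\rho(p)=\rho(p')=\rho(\beta),\qquad\rho(q)=\rho(p'+q')=\rho(\gamma),\qquad\rho(p+q)=\rho(\alpha).$$

Condition Q gives $\rho(\beta)\ne\rho(\gamma)$, and T then gives $\rho(\alpha)=\max(\rho(\beta),\rho(\gamma))$.

Conversely, given a solution, assign ranks by these equations. If $\rho(\beta)>\rho(\gamma)$, put $\rho(q')=\rho(\beta)$. Otherwise put $\rho(p'-q')=\rho(\gamma)$. Give all remaining lines a rank below every value in the solution. This is a ranking.

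*Step* 2: *general position.* Letting the index vary groups the lines into $\mathcal O(1)$ families of parallel lines. Each line can be written as

$$(\nu^\top A)x_1+(\nu^\top B)x_2+(\nu^\top C+\bar\nu^\top D)x_3.$$

Here the *symbol* $\nu$ lists the coefficients of the types and depends only on the family. The vector $\bar\nu$ arises by multiplying each coefficient by the index at which its type occurs. Symbols of different families are not proportional.

Consider three linearly dependent symbols of different families. Their relation $\sum\kappa_k\nu_k=0$ is unique up to scaling, and all $\kappa_k\neq0$. If no link is involved, all three must belong to one block. Suppose that one is a link $2(\alpha+\pi)$, with block symbol $\pi$. A second symbol must involve the variable type $\alpha$. It has no component in the block of $\pi$, because the three variable types of a rule are distinct. The third symbol must then have a block component proportional to $\pi$. Since $\pi$ occurs in only one link, the third symbol is $\pi$ itself, and the second is $\alpha$.

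Regard the entries of $A,B,C,D$ as indeterminates, and consider the determinant of three lines from different families. If their symbols are independent, it is a nonzero polynomial already for $D=0$. Otherwise it is a nonzero multiple of a nonzero $2\times2$ minor times $(\sum\kappa_k\bar\nu_k)^\top D$. So it vanishes identically only if $\sum\kappa_k\bar\nu_k=0$. Within a block we have $\bar\nu_k=i_k\nu_k$, and uniqueness of the relation gives $i_1=i_2=i_3$. For a link, the equation says that the other two lines have the indices used in that link. Thus only the intended triples are identically concurrent.

We must keep the following polynomials nonzero: the remaining determinants, the $x_1$-coefficients, the $(x_1,x_2)$-minors for different families, and the differences of $x_3$-coefficients within a family. All have squarefree monomials and integer coefficients of size $\mathcal O(N)$. Substitute $\Lambda^{2^k}$ for the $k$th indeterminate, where $\Lambda$ is a sufficiently large constant multiple of $N$. Different monomials become different powers of $\Lambda$, and the highest power dominates. We obtain an arrangement with exactly the intended singular vertices and with coefficients bounded by $N^{\mathcal O(1)}$.

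*Step* 3: *guards.* The vertices have rational coordinates with numerators and denominators bounded by $N^{\mathcal O(1)}$. For a sufficiently large fixed power $\Gamma$ of $N$, each of the functions $\mu_\pm=x_1\pm\Gamma x_2$ therefore separates all vertices, and neither is parallel to a line. For every singular vertex $v$, add the lines

$$\mu_+-(\mu_+(v)\pm\varepsilon)x_3,\qquad\text{and then}\qquad\mu_--(\mu_-(v)\pm\varepsilon')x_3.$$

All nonzero differences of $\mu_\pm$-values at vertices, and all nonzero distances from vertices to lines, are at least $N^{-\mathcal O(1)}$. Choose $\varepsilon$ as a fixed negative power of $N$ far below these bounds. The first guards are then distinct, mutually parallel, and pass through no old vertex. Choose $\varepsilon'<\varepsilon$ in the same way for the enlarged arrangement. No new singular vertex arises, and each parallelogram meets only its guards and the lines through its center. So the arrangement is guarded, and (a) is unaffected.

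The singular vertices form $\mathcal O(1)$ arithmetic progressions, since the offsets of the lines defining them are affine in $i$. Clear the denominators of the guards family by family. Then $\mathcal A$ is a disjoint union of $\mathcal O(1)$ progressions $\ell+i\Delta x_3$, each of length at most $N$. All coefficients, and suitable integers $M$ and $Y$, are bounded by $N^{\mathcal O(1)}$.

*Step* 4: *summation.* We sum each progression by repeated folding, a device familiar from [11]. Put $S_k(a,b)=\sum_{i=0}^{k-1}|a+(2i+1-k)b|$. The identity $|a+c|+|a-c|=|a|+c+\big||a|-c\big|$ for $c\ge0$ gives

$$S_{2k}(a,b)=k|a|+k^2|b|+S_k\big(|a|-k|b|,\,|b|\big).$$

For odd length, split off one end term. Each progression is thus summed with $\mathcal O(\log N)$ absolute values and coefficients of $\mathcal O(\log N)$ bits. Formula (4) requires two more absolute values. The whole construction uses only the first terms, differences, and lengths of the progressions, which proves (b). ∎

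**The exponential gap.**

THEOREM 5.3. *For each $m\ge1$ there is a convex, positively homogeneous, piecewise linear function $\Phi_m:\mathbb R^3\to\mathbb R$ with the following properties.*

(a) *It has a form of size $\mathcal O(m)$ with rational entries of $\mathcal O(m)$ bits.*

(b) *It has an MFKQ form of size $2^{\mathcal O(m)}$.*

(c) *Each of its MFKQ forms has depth, and hence size, at least $2^m$.*

*Proof.* Let $N=2^m$ and apply Proposition 5.2 to the system

$$\beta_i=\alpha_i\sqcup\gamma_i,\qquad\gamma_i=\alpha_i\sqcup\beta_i,\qquad\alpha_{i+1}=\beta_i\sqcup\delta_i,\qquad0\le i<N-1.$$

This gives (a). The system has the solution $\alpha_i=\delta_i=i$, $\beta_i=\gamma_i=i+1$, so (b) follows from Proposition 4.4.

In every solution, the first two rules give $\alpha_i<\beta_i$, and the third gives $\beta_i\le\alpha_{i+1}$. By Proposition 3.4, every MFKQ form therefore satisfies

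$$\rho(\alpha_0)<\rho(\alpha_1)<\dots<\rho(\alpha_{N-1}).$$

Suppose that no directed path joined two consecutive switching variables in this list. Then some topological renumbering would reverse them. Renumbering preserves MFKQ, so this contradicts the displayed inequalities. Hence one directed path contains all $N$ variables. ∎

**Recognizing the functions with an MFKQ form.**

DEFINITION 5.4 (REWRITE). *Given a form* (1) *with rational entries, decide whether the function it represents has an MFKQ form, of any size and with any real entries.*

We use the following theorem of Gottesman and Irani [3]. There are a fixed finite set $T$ of tiles, relations $\mathcal H,\mathcal V\subset T\times T$, and a tile $t_*$ for which this problem is NEXP-complete: given $W$ in binary, decide whether a $W\times W$ grid can be filled with tiles so that horizontal neighbors lie in $\mathcal H$, vertical neighbors lie in $\mathcal V$, and all four corners carry $t_*$.

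THEOREM 5.5. REWRITE *is NEXP-hard under polynomial-time many-one reductions, even for forms representing convex functions on $\mathbb R^3$. In particular, it belongs neither to NP nor to co-NP.*

*Proof.* We first express tiling by conditions of the type "exactly one of these variables is true." Append a column filled with a new tile $\#$, and number the $N=W(W+1)$ positions row by row, starting at zero. Horizontally, forbid the pairs in $T^2\setminus\mathcal H$. Vertically, forbid the pairs in $T^2\setminus\mathcal V$ and those containing exactly one $\#$.

Let the Boolean variable $\tau_i$ mean that position $i$ carries tile $\tau$. Require exactly one true variable in each of the following lists:

- $(\tau_i)_{\tau\in T\cup\{\#\}}$ for $i<N$, and $(\tau_i)_{\tau\in T}$ for $i<W$;
- the single variable $\#_W$, and the single variable $(t_*)_i$ for each corner $i$ of the original grid;
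- $\tau_i$, $\tau'_{i+1}$, and a fresh slack variable, for each forbidden horizontal pair $(\tau,\tau')$ and $i+1<N$;
- $\tau_i$, $\tau'_{i+W+1}$, and a fresh slack variable, for each forbidden vertical pair $(\tau,\tau')$ and $i+W+1<N$.

These conditions force $\#$ to fill exactly the last column. They are satisfiable if and only if the tiling exists.

Now let all these variables be real. Add variables $\omega_0,\omega'_0,\xi_0$ of three new types, subject to

$$\omega_0=\omega'_0\sqcup\xi_0,\qquad\omega'_0=\omega_0\sqcup\xi_0.$$

These constraints say that $\xi_0<\omega_0=\omega'_0$. For each list $t_1,\dots,t_k$ impose

$$u^j=u^{j-1}\sqcup t_j\quad(1\le j\le k),$$

where $u^0$ stands for $\xi_0$, $u^k$ stands for $\omega_0$, and the intermediate $u^j$ have fresh types. The lists form a fixed number of sequences indexed by $i$. We thus have a max system of length $N$ with fixed numbers of types and rules.

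In a solution, exactly one member of each list equals $\omega_0$. Declaring those variables true gives a tiling. Conversely, given a tiling, assign one common value to $\omega_0,\omega'_0$, and all true variables. Give $\xi_0$ and the false variables pairwise distinct smaller values, and let the $u^j$ be the partial maxima. This is a solution.

Proposition 5.2 produces a form for the convex function $\Phi_{\mathcal A}$ in time polynomial in $\log W$. By Propositions 3.4 and 4.4, this function has an MFKQ form exactly when the tiling exists.

Finally, $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem, so REWRITE is not in NP. Membership in co-NP would give $\mathrm{NP}\subset\mathrm{NEXP}\subset\text{co-NP}$. Then all three classes would coincide, which is the same contradiction. ∎

## 6. Summary and outlook.

We studied whether MFKQ can be obtained by changing the representation of a function. For convex piecewise linear models in three variables this may be impossible, or possible only at exponential cost, and distinguishing the possible cases from the impossible ones is NEXP-hard. The reason is that MFKQ forces an order of evaluation wherever three kinks meet, and a short program can contain exponentially many such meetings. None of these conclusions depends on an unproved complexity assumption.

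We have not given an algorithm for REWRITE, and its membership in NEXP is left open. The upper bound in Theorem 5.3(b) concerns only the functions constructed there. We do not know whether every function with a form of size $s$ that has an MFKQ form also has one of size $2^{\mathcal O(s)}$, even in three variables.
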